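# The Price of Timing: Learning When to Observe Is Polynomially Harder in the Worst Case

Claude

*Autonomous unpublished manuscript*

## Abstract

In a timing-as-an-action MDP, an agent chooses an action and one of $K$ delays, and pays to see the state when the delay ends. Delays add no parameters to the model. This suggests that an online learner should get them almost for free, with regret $\sqrt{SAT}$ up to logarithms for $S$ states, $A$ actions and $T$ episodes. We prove that it cannot. When the effective horizon is $K$ and an observation costs a suitable constant fraction of the maximal return, every algorithm has worst-case regret at least $\sqrt{\min\{S,K\}^{c}\,SAT}$. This holds for large $S$ and $K$, $A\ge2$ and $T\ge\min\{S,K\}SA$, even with known rewards. The exponent $c>0$ is an absolute constant, very small in our proof. We also show that the structure of delays yields a polynomial saving over the naive rate $\sqrt{KSAT}$. In the same regime, a computationally inefficient algorithm has regret $O(K^{1/4}\sqrt{SAT}\log^{3/2}(2SAK))$ once $T$ exceeds a threshold exponential in $S$.

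## 1 INTRODUCTION

A clinic that learns a follow-up schedule does so on its own patients. It could find out what happens between appointments by calling patients in early, but extra visits are the very expense that a good schedule avoids. If the clinic is to perform well while it learns, nearly all of its data must come from intervals that are already close to optimal. How much do those intervals reveal about one another?

Zhou et al. (2024) formalized such problems as *timing-as-an-action* MDPs. They observed that the transition matrices for all $K$ delays are powers of one matrix, and used this to replace $K$ by $\log K$ in a bound on model estimation error. Their analysis assumes a simulator and leaves exploration open. Online, the tabular regret rate is $\sqrt{SAT}$, and treating each action–delay pair as a separate action turns it into $\sqrt{KSAT}$. Counting parameters suggests that a timing-aware learner should recover $\sqrt{SAT}$ up to logarithms.

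We show that this is false. Call the squared minimax regret divided by $SAT$ the *price of timing*. Consider the reference regime of Section 2, in which a good policy makes a bounded expected number of observations per episode. For $A\ge2$, large $K\le S$ and all sufficiently large $T$, we prove

$$K^{c}\ \le\ \text{price of timing}\ \lesssim\ \sqrt K\,\log^3(2SAK),$$

where $c>0$ is a small absolute constant and $\lesssim$ hides an absolute constant. When $S$ and $A$ are polynomial in $K$, timing-awareness therefore saves a power of $K$, and no algorithm can remove the remaining power.

The lower bound is our main result, and it already holds for polynomial $T$. We build a Markov chain with polynomially more tied state–delay pairs than states. Each pair can be improved by a change to the one-step dynamics that is almost invisible at all the other tied pairs.

## 2 ONLINE TIMING-AS-AN-ACTION

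**Model.** We use the MDP of Zhou et al. (2024). It has $S$ states, $A$ actions, one-step transition matrices $P_a$, deterministic rewards $R(s,a)\in[0,1]$, a discount $\gamma\in(0,1)$, an observation cost $C\ge0$ and an initial state $s_0$. We multiply all rewards and costs by $1-\gamma$, so that values are at most 1, and write $\bar C=(1-\gamma)C$.

A *decision* is a triple $x=(s,a,k)$ with $k\in[K]=\{1,\dots,K\}$. It repeats action $a$ for $k$ steps from $s$, through hidden states $s^{(0)}=s,s^{(1)},\dots$. The agent observes only

$$s'=s^{(k)}\sim P_a^k(s,\cdot)\qquad\text{and}\qquad r=(1-\gamma)\sum_{j<k}\gamma^jR(s^{(j)},a),$$

and it earns $r-\bar C$.

**Episodes and regret.** Each episode starts at $s_0$. After a decision with delay $k$, the episode continues from $s'$ with probability $\gamma^k$ and otherwise ends. The expected earnings of a policy $\pi$ are then its normalized discounted value $V^\pi(s_0)$. The learner knows $S,A,K,\gamma,C,T$ and may adapt at every decision. If $\pi_t$ is its strategy in episode $t$, its regret is

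$$\mathrm{Reg}_T=\mathbb E\sum_{t=1}^T\big(V^*(s_0)-V^{\pi_t}(s_0)\big).$$

We write $\mathrm{Reg}^*_T$ for the infimum over learners of the supremum over $(P,R)$.

**Advantages.** Let $d^\pi(x)$ be the expected number of times decision $x$ is made in an episode. For any function $W$ on states, define

$$\mathrm{Adv}_W(x)=\mathbb E[r+\gamma^kW(s')\mid x]-\bar C-W(s).$$

The number of decisions in an episode has a geometric tail. Telescoping therefore gives, for every strategy,

$$V^\pi(s_0)=W(s_0)+\sum_x d^\pi(x)\,\mathrm{Adv}_W(x).\tag{1}$$

**Reference regime.** For $K\ge2$, the *reference regime* is $\gamma=1-1/K$ and $\bar C=(1-\gamma^K)/10$. Here $\gamma^K\in[1/4,1/e]$ and $\bar C\in[1/16,1/10]$. Increasing $K$ refines the time grid while the physical horizon and the cost of a visit stay essentially fixed. An optimal policy makes $O(1)$ decisions in expectation, whatever $K$ is.

## 3 RELATED WORK

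The closest work is Zhou et al. (2024), whose guarantees assume samples from every state, action and delay. For fully observed, time-homogeneous MDPs with total reward at most 1, regret is $\sqrt{SAT}$ up to logarithms and lower-order terms, however long the horizon (Zhang et al., 2021). Our lower bound is thus not explained by the number of primitive steps. Regret bounds for options treat them as actions of a semi-MDP (Fruit and Lazaric, 2017) or exploit their observed inner Markov structure (Fruit et al., 2017).

Costly observations are studied by Nam et al. (2021) and Reisinger and Tam (2022). Ryabchenko and Mou (2025) also use geometric episodes, and obtain square-root regret with action-triggered observations when an accurate estimate of their feature map is supplied. In continuous time, Treven et al. (2024) and Zhao et al. (2025) bound regret by complexity measures of the class of multi-step transition laws. These results do not determine the price of timing in the tabular case. Chen et al. (2023) prove a lower bound that grows with an externally imposed observation lag. Our agent instead chooses when to observe, and then sees the current state.

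Several of our tools come from elsewhere. The identity in Lemma 1 is inspired by the Frankl–Wilson (1981) construction, and by Alon's (1998) use of it to obtain low-rank representations of complementary graphs over different fields. Similarity transformations are a classical source of indistinguishable hidden Markov models (Ito et al., 1992). The last step of the lower bound is the usual bandit change of measure (Lattimore and Szepesvári, 2020). The algorithm follows the template of policy elimination with experimental design (Wagenmaker and Jamieson, 2022).

## 4 METHODS

All proofs are in Appendix A.

### 4.1 Hiding One Delay from the Others

The lower bound rests on the following identity.

**Lemma 1.** *There is an absolute constant $\alpha$ with the following property. For every power of two $n\ge2$ there are positive integers $L,E,B,q$ with $nEL\le B\le q\le n^\alpha$, and, for $b\in[B]$ and $j,\tau\in[n]$:*

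- *$q$-th roots of unity $\lambda_b$ with $\lambda_b^2\ne1$;*
- *delays $k_{b,j}\in\{2,\dots,q\}$ such that $k_{b,1},\dots,k_{b,n}$ are distinct modulo $L$;*
- *Laurent polynomials $\psi_1,\dots,\psi_E$, $\beta_{b,\tau}$ and $D_b$, with $|\psi_e|=1$ and $|\beta_{b,\tau}|\le L$ on the unit circle;*
- *vectors $\chi_{b,j,\tau}\in\mathbb R_{\ge0}^E$ with $\|\chi_{b,j,\tau}\|_1\le L$.*

*They satisfy*

$$\sum_{e=1}^E\chi_{b,j,\tau}(e)\,\psi_e(z)-z^{k_{b,j}}\beta_{b,\tau}(z)=\mathbf 1[j=\tau]\,D_b(z),\tag{2}$$

$$|D_b(\lambda_b)|\ge1,\qquad |D_{b'}(\lambda_b)|\le B^{-2}\quad(b'\ne b).\tag{3}$$

In the MDP, $b$ labels a starting state with a menu of $n$ tied delays $k_{b,j}$. We perturb the dynamics at frequency $\lambda_b$, through a channel $\tau$. The left side of (2) is the resulting change in the observed distribution. By (2) and (3), that change is concentrated on the single pair $(b,k_{b,\tau})$. The functions $\psi_e$ are stored in $nEL\le B$ auxiliary states, so $2B$ states support $nB$ nearly independent choices. Many copies of this block share the cycles that carry the frequencies.

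**Theorem 1.** *There are absolute constants $c>0$ and $\kappa_0$ such that the following holds in the reference regime. If $\kappa=\min\{S,K\}\ge\kappa_0$, $A\ge2$ and $T\ge\kappa SA$, then*

$$\mathrm{Reg}^*_T\ \ge\ \sqrt{\kappa^{c}\,SAT}.$$

*The bound holds even if the learner is told the reward function.*

### 4.2 A Timing-Aware Learning Algorithm

We next show that tied delays cannot all be independent. Fix a function $W$ with values in $[-1,1]$, and put

$$h_{a,0}=W,\qquad h_{a,k}(s)=\mathbb E[r+\gamma^kW(s')\mid s,a,k].$$

Let $\hat h$ be an estimate with values in $[-1,1]$ and $\hat h_{a,0}=W$, and let $e=h-\hat h$. One outcome of the decision $y=(s,a,k)$ provides all the statistics

$$Z_y(t)=r+\gamma^k\hat h_{a,t}(s')-\hat h_{a,k+t}(s)\in[-2,2],\qquad 0\le t\le K-k.$$

Write $\mu_y=P_a^k(s,\cdot)$. By the Markov property, $\mathbb EZ_y(t)=e_{a,k+t}(s)-\gamma^k\langle\mu_y,e_{a,t}\rangle$. Replacing $\mu_y$ by an estimate $\hat\mu_y$ gives a known linear functional

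$$\mathcal L_{y,t}(e)=e_{a,k+t}(s)-\gamma^k\langle\hat\mu_y,e_{a,t}\rangle.$$

Let $Y$ be a set of decisions. A *rule* for $x=(s,a,k)\in Y$ is an array $f(y,t)$, indexed by $y\in Y$, such that

$$\sum_{y,t}f(y,t)\,\mathcal L_{y,t}(e)=e_{a,k}(s)\quad\text{for every array $e$ with $e_{\cdot,0}=0$}.$$

The trivial rule uses only $\mathcal L_{x,0}$. Other rules have much smaller total variance.

**Lemma 2.** *For every $Y$ and all vectors $(\hat\mu_y)_{y\in Y}$, there are rules $(f_x)_{x\in Y}$ with*

$$\sum_{x,y\in Y}\|f_x(y,\cdot)\|_1^2\lesssim SA\sqrt K\log(2K).$$

For positive sampling weights $d$ on $Y$, let $\sigma_x(d)^2$ be the minimum of $\sum_y\|f(y,\cdot)\|_1^2/d(y)$ over rules $f$ for $x$.

**Lemma 3.** *Let $(\hat d^\pi)_{\pi\in\Pi}$ be finitely many nonnegative vectors on $Y$, each of mass at most $2m$, whose sum is positive everywhere. There is a distribution $\nu$ on $\Pi$, with $\nu(\pi)\ge1/(2|\Pi|)$, such that $d=\sum_\pi\nu(\pi)\hat d^\pi$ satisfies*

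$$\max_{\pi\in\Pi}\sum_{x\in Y}\hat d^\pi(x)\,\sigma_x(d)\le\Gamma:=c_1K^{1/4}\sqrt{mSA}\,\log(2SAK),$$

*where $c_1\ge2$ is an absolute constant.*

The algorithm takes $m=\min\{1/(1-\gamma),\,3/\bar C\}$. This bounds the expected number of decisions of a near-optimal policy. Empty averages are taken to be zero.

> **Algorithm 1: Timing-aware policy elimination**
>
> Let $n_0=\lceil T^{1/3}\rceil$. Run the pilot of Appendix A.5 to obtain $W$, $\hat h$ and a set $\Pi$ of deterministic stationary policies. For $n=n_0,2n_0,4n_0,\dots$, until $T$ episodes are used:
>
> 1. Run each $\pi\in\Pi$ for $\lceil n/|\Pi|\rceil$ episodes. Record the empirical occupancies $\hat d^\pi$ and next-state distributions $\hat\mu_x$. Let $Y=\{x:\max_\pi\hat d^\pi(x)\ge T^{-1/12}\}$. For $x\notin Y$, let $\tilde h(x)$ be the sample mean of $r+\gamma^kW(s')$.
> 2. Take $\nu$ and $d$ from Lemma 3, and rules $f_x$ attaining $\sigma_x(d)$. Run $2n$ episodes with policies drawn from $\nu$. Let $\bar Z_y(t)$ average $Z_y(t)$ over the first $\lceil nd(y)\rceil$ uses of $y$. For $x=(s,a,k)\in Y$, set $\tilde h(x)=\hat h_{a,k}(s)+\sum_{y,t}f_x(y,t)\bar Z_y(t)$.
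> 3. Set $\hat V^\pi=W(s_0)+\sum_{x=(s,a,k)}\hat d^\pi(x)\big(\tilde h(x)-\bar C-W(s)\big)$.
> 4. Let $z_n=4\sqrt{\log(2SAKT/n)}$. Remove every $\pi$ with $\hat V^\pi<\max_{\pi'}\hat V^{\pi'}-2(z_n+1)\Gamma/\sqrt n$.
>
> If a step cannot be carried out, continue arbitrarily.

### 4.3 Analysis

**Theorem 2.** *Assume $\bar C\le1-\gamma^K$. There is a threshold $T_0(S,A,K,\gamma)$ such that, for all $T\ge T_0$ and all unknown $(P,R)$, Algorithm 1 satisfies*

$$\mathrm{Reg}_T\lesssim K^{1/4}\sqrt{mSAT}\,\log^{3/2}(2SAK).$$

The assumption says that observing as rarely as possible costs no more than the maximal return. The algorithm enumerates policies, so its running time and our threshold $T_0$ are exponential in $S$.

In the reference regime $m\le48$, and the two theorems combine as follows.

**Corollary 1.** *In the reference regime, for $A\ge2$, $\kappa_0\le K\le S$ and all sufficiently large $T$,*

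$$K^c\ \le\ \frac{(\mathrm{Reg}_T^*)^2}{SAT}\ \lesssim\ \sqrt K\log^3(2SAK).$$

*Moreover, no algorithm has a guarantee of the form $\big(\sqrt{SAT}+\mathrm{poly}(S,A,K)\big)\,\mathrm{polylog}(SAKT)$ throughout this regime.*

For the second claim, apply Theorem 1 with $S=K\to\infty$, $A=2$ and $T$ a sufficiently large fixed power of $S$.

## 5 DISCUSSION

The lower bound comes from the cost of gathering data. With a simulator, one sample from each $(s,a,2^i)$ can be chained along the binary expansion of $k$ into a sample from any $(s,a,k)$. An online learner can also split its delays, but it pays for each extra observation. It must therefore rely on the delays that happen to be nearly optimal. Theorem 1 shows that these can share polynomially less information than a parameter count suggests.

Our results do not determine the exponent of the price of timing, and the gap between $c$ and $1/2$ is large. The hard instances use periodic dynamics, so the theorem gives no lower bound for restricted classes such as reversible disease models. It also remains open whether the rate of Theorem 2 can be attained in polynomial time with a polynomial threshold.

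## References

Alon, N. (1998). The Shannon capacity of a union. *Combinatorica*, 18:301–310.

Chen, M., et al. (2023). Efficient reinforcement learning with impaired observability: Learning to act with delayed and missing state observations. arXiv:2306.01243.

Fan, K. (1972). A minimax inequality and applications. In *Inequalities III*, pages 103–113. Academic Press.

Frankl, P. and Wilson, R. M. (1981). Intersection theorems with geometric consequences. *Combinatorica*, 1:357–368.

Fruit, R. and Lazaric, A. (2017). Exploration–exploitation in MDPs with options. In *AISTATS*.

Fruit, R., Pirotta, M., Lazaric, A., and Brunskill, E. (2017). Regret minimization in MDPs with options without prior knowledge. In *NeurIPS*.

Ito, H., Amari, S., and Kobayashi, K. (1992). Identifiability of hidden Markov information sources and their minimum degrees of freedom. *IEEE Transactions on Information Theory*, 38:324–333.

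Lattimore, T. and Szepesvári, C. (2020). *Bandit Algorithms*. Cambridge University Press.

Nam, H. A., Fleming, S., and Brunskill, E. (2021). Reinforcement learning with state observation costs in action-contingent noiselessly observable Markov decision processes. In *NeurIPS*.

Reisinger, C. and Tam, J. (2022). Markov decision processes with observation costs: Framework and computation with a penalty scheme. arXiv:2201.07908.

Ryabchenko, A. and Mou, W. (2025). Reinforcement learning with action-triggered observations. arXiv:2510.02149.

Treven, L., Sukhija, B., As, Y., Dörfler, F., and Krause, A. (2024). When to sense and control? A time-adaptive approach for continuous-time RL. In *NeurIPS*.

Wagenmaker, A. and Jamieson, K. (2022). Instance-dependent near-optimal policy identification in linear MDPs via online experiment design. In *NeurIPS*.

Zhang, Z., Ji, X., and Du, S. S. (2021). Is reinforcement learning more difficult than bandits? A near-optimal algorithm escaping the curse of horizon. In *COLT*.

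Zhao, R., Yu, Y., Wang, R., Huang, C., and Zhou, D. (2025). Instance-dependent continuous-time reinforcement learning via maximum likelihood estimation. arXiv:2508.02103.

Zhou, H., Huang, A., Azizzadenesheli, K., Childers, D., and Lipton, Z. C. (2024). Timing as an action: Learning when to observe and act. In *AISTATS*, PMLR 238.

## A Proofs for Section 4

### A.1 Proof of Lemma 1

Write $n=2^p$ and set

$$w=64p,\qquad L=2^w,\qquad \ell=2^{86},\qquad M=16(2\ell^2)^{64},\qquad q=LM^{w\ell+1}.$$

Then $q\le n^\alpha$ for an absolute constant $\alpha$.

**Two codes.** A Hamming ball of radius $p$ in $[\ell]^w$ has at most $2^w\ell^p$ elements. Greedy selection therefore gives $B$ words at pairwise distance at least $p$, with

$$2^{-w}\ell^{w-p}\le B\le\ell^w\le q.$$

We identify $[B]$ with these words $b=(b_1,\dots,b_w)$.

There are also $y_1,\dots,y_n\in\{0,1\}^w$ such that, for every ordered pair $j\ne\tau$, the vector $y_j-y_\tau$ has at least $8p$ coordinates equal to $-1$. To see this, choose the words independently and uniformly. The count has mean $16p$, so by Hoeffding's inequality a given pair fails with probability at most $\exp(-2p)$. Since $n^2\exp(-2p)<1$, a good choice exists. Its words are distinct and nonzero.

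**Frequencies.** Fix a bijection $\iota:[w]\times[\ell]\to[w\ell]$ and define

$$t_{i,\sigma}=2^{i-1}+LM^{\iota(i,\sigma)},\qquad \theta_b=\frac1{2L}\sum_{i=1}^wM^{-\iota(i,b_i)},$$

$$\lambda_b=\exp(2\pi\mathrm i\,\theta_b),\qquad D_b(z)=\prod_{i=1}^w\big(1-z^{t_{i,b_i}}\big).$$

The number $q\theta_b$ is an integer and $0<\theta_b\le1/(LM)$. Hence $\lambda_b^q=1$ and $\lambda_b^2\ne1$. Next,

$$\theta_bt_{i,\sigma}=2^{i-1}\theta_b+\frac12\sum_{i'=1}^wM^{\iota(i,\sigma)-\iota(i',b_{i'})}.$$

Terms with positive exponent contribute integers, because $M$ is even. A zero exponent occurs exactly when $\sigma=b_i$, and it contributes $1/2$. All remaining terms total at most $2/M$. Thus

$$\big|\lambda_b^{t_{i,\sigma}}-(-1)^{\mathbf 1[\sigma=b_i]}\big|\le13/M.$$

It follows that $|D_b(\lambda_b)|\ge(2-13/M)^w\ge1$. For $b'\ne b$, at least $p$ factors of $D_{b'}(\lambda_b)$ have modulus at most $13/M$, so

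$$|D_{b'}(\lambda_b)|\le2^w(13/M)^p\le\ell^{-2w}\le B^{-2}.$$

This proves (3).

**Delays.** For $x\in\mathbb Z^w$ write $t_b\cdot x=\sum_ix_it_{i,b_i}$, and set $k_{b,j}=t_b\cdot y_j$. Then $2\le k_{b,j}\le L+2LM^{w\ell}\le q$. Modulo $L$, this delay is the integer with binary digits $y_j$, so the $n$ residues are distinct.

**The identity.** Call $x\in\{-1,0,1,2\}^w$ *thin* if it has at least $4p$ zero coordinates, and *thick* otherwise. Let $\psi_1,\dots,\psi_E$ list the distinct signed monomials $\pm z^{t_b\cdot x}$ with $x$ thin. The exponent depends on $b$ only through the support of $x$, so $E\le2\cdot4^w\ell^{w-4p}$. Consequently

$$\frac{nEL}{B}\le2^{p+1}16^w\ell^{-3p}=2^{1-p}\le1.$$

Expand $D_b(z)=\sum_{x\in\{0,1\}^w}(-1)^{|x|}z^{t_b\cdot x}$ and split the sum as $D_b^{\rm thin}+D_b^{\rm thick}$. Define

$$\beta_{b,\tau}(z)=-z^{-k_{b,\tau}}D_b^{\rm thick}(z).$$

It has at most $L$ terms, so $|\beta_{b,\tau}|\le L$ on the unit circle. For (2), it suffices to show that $\mathbf 1[j=\tau]D_b+z^{k_{b,j}}\beta_{b,\tau}$ is a sum of at most $L$ of the $\psi_e$.

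If $j=\tau$, this polynomial is $D_b^{\rm thin}$. If $j\ne\tau$, it is

$$-\sum_{x\in\{0,1\}^w\text{ thick}}(-1)^{|x|}z^{t_b\cdot(x+y_j-y_\tau)}.$$

A thick $x$ has fewer than $4p$ zeros, while $y_j-y_\tau$ equals $-1$ in at least $8p$ coordinates. Hence $x+y_j-y_\tau$ is thin, as required. ∎

### A.2 Proof of Theorem 1

Apply Lemma 1 with $n$ the largest power of two satisfying $n^{24\alpha}\le\kappa$. For large $\kappa_0$ we have

$$S,K\ge q^{24},\qquad q\ge B\ge n\ge2^{12}.$$

Set

$$G=\lfloor S/(4B)\rfloor,\qquad J=GB\in[S/8,S/4],\qquad \mathcal I=[A-1]\times[n],\qquad \varepsilon=\frac18\sqrt{\frac{|\mathcal I|J}{T}}.$$

Since $T\ge\kappa SA$, we have $\varepsilon\le\sqrt{n/\kappa}\le q^{-11}$.

**Step 1: states and rewards.** Besides $s_0$, there are four kinds of state:

- *entries* $(g,b)\in[G]\times[B]$;
- *relays* $(g,\tau,e,i)\in[G]\times[n]\times[E]\times\mathbb Z_L$;
- *dial states* $[b;y]$, with $b\in[B]$ and $y\in\mathbb Z_q$;
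- *track positions* $1-q,\dots,q$.

Their total number, with $s_0$, is at most $1+2J+q^2+2q\le S$. Any remaining states are unreachable. The entries and relays with first coordinate $g$ form *copy $g$*. Relays, dial states and track positions are called *inner*.

Define $v([b;y])=\operatorname{Re}\lambda_b^y$. Let $v=-1$ at track positions $0$ and $q$, and let $v=0$ elsewhere.

Action $0$ is *hold*. It moves $s_0$ to a uniformly random entry and fixes every other state. Its reward is $0.6+v/100$ on inner states and $0$ elsewhere. Actions $1,\dots,A-1$ are *run* actions. They fix $s_0$ with reward $0$, and they have reward $1/2$ elsewhere. No action will lead back to $s_0$. The observed reward is thus a fixed function of the decision and reveals nothing.

**Step 2: the base chain.** Each run action will be a perturbation of the following matrix $P$.

The matrix $P$ fixes $s_0$, moves $[b;y]$ to $[b;y+1]$, and moves track position $t$ to $\min\{t+1,q\}$. A relay advances its last coordinate by one with probability $1-1/q$, and otherwise jumps to a uniformly random dial state.

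Let $\mathcal Z_b=\{k_{b,1},\dots,k_{b,n}\}$ and $\eta=1/(16q^2)$. From entry $(g,b)$, the chain moves:

1. to each state of dial $b$ with probability $1/(4q)$;
2. to track position $1-k'$ with probability $1/(4q)$, for each $k'\in[q]\setminus\mathcal Z_b$;
3. to relay $(g,\tau,e,1-k_{b,j})$ with probability $\eta(1-1/q)^{1-k_{b,j}}\chi_{b,j,\tau}(e)$, for all $j,\tau,e$;
4. to a uniformly random dial state with the remaining probability.

Item 3 has total mass at most $4\eta n^2L\le1/4$, so item 4 has mass at least $1/4$.

From an entry or a relay, the mass within each dial is uniform at all times. For $k\ge1$,

$$P^k\big((g,b),[b;y]\big)\ge\frac1{4q},\qquad P^k\big((g,b'),[b;y]\big)\ge\frac1{4Bq},\qquad P^k\big(\text{relay},[b;y]\big)\ge\frac1{Bq^2}.\tag{4}$$

All three bounds are at least $q^{-3}$.

The function $v$ averages to zero on each dial. The mass indexed by $k'$ in item 2 sits at track position $\min\{k-k',q\}$ at time $k$. Therefore

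$$(P^kv)(g,b)=0\quad(k\in\mathcal Z_b),\qquad (P^kv)(g,b)\le-\frac1{4q}\quad(k\ge1,\ k\notin\mathcal Z_b).\tag{5}$$

For the inequality, use $k'=k$ when $k\le q$ and $k'=1$ when $k>q$.

**Step 3: the perturbations.** Let $\xi_b$ be the row vector supported on dial $b$ with $\xi_b([b;y])=\lambda_b^{-y}/q$. Since $\lambda_b^q=1$ and $\lambda_b^2\ne1$,

$$\xi_bP=\lambda_b\xi_b,\qquad\xi_b\mathbf 1=0,\qquad\xi_bv=\tfrac12.$$

For an entry $s=(g,b)$ and $\tau\in[n]$, define a column vector $u$ by

$$u(g,\tau,e,0)=\frac{\psi_e(\lambda_b)}{\eta D_b(\lambda_b)}\quad(e\in[E]),\qquad u(g,b')=\frac{\beta_{b',\tau}(\lambda_b)}{D_b(\lambda_b)}\quad(b'\in[B]),$$

and $u=0$ elsewhere. Then $\|u\|_\infty\le16q^2$. Put $U_{s,\tau}=\operatorname{Re}(u\xi_b)$ and

$$F^{(k)}_{s,\tau}=P^kU_{s,\tau}-U_{s,\tau}P^k=\operatorname{Re}\big[(P^ku-\lambda_b^ku)\,\xi_b\big].$$

This matrix is supported on rows in copy $g$ and columns in dial $b$. Its rows sum to zero, and its entries have modulus at most $32q$.

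Start the chain at $(g,b')$ and stop it at time $k=k_{b',j}$. The surviving relay mass indexed by $j'$ in item 3 has last coordinate $k_{b',j}-k_{b',j'}$. This is zero modulo $L$ only for $j'=j$, and the survival probability $(1-1/q)^{k-1}$ cancels the factor in item 3. Hence

$$(P^ku)(g,b')=\frac{\sum_e\chi_{b',j,\tau}(e)\,\psi_e(\lambda_b)}{D_b(\lambda_b)}.$$

Identity (2) now gives

$$F^{(k_{b',j})}_{s,\tau}\big((g,b'),\cdot\big)=\mathbf 1[j=\tau]\,\operatorname{Re}\left[\frac{D_{b'}(\lambda_b)}{D_b(\lambda_b)}\,\xi_b\right].\tag{6}$$

An instance $\omega$ assigns to each entry $s$ a label $\omega_s\in\mathcal I\cup\{\emptyset\}$. For $a\ge1$, let $U_a$ be the sum of $U_{s,\tau}$ over all pairs $(s,\tau)$ with $\omega_s=(a,\tau)$, and define

$$P_a=(\mathrm{Id}-\varepsilon U_a)\,P\,(\mathrm{Id}+\varepsilon U_a).$$

The dials are closed under $P$, and every $u$ vanishes on them. So $U_aP^tU_a=0$ for all $t\ge0$. In particular the two outer factors are inverses, and we have the exact formula

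$$P_a^k=P^k+\varepsilon\sum_{(s,\tau):\ \omega_s=(a,\tau)}F^{(k)}_{s,\tau}.\tag{7}$$

The summands have disjoint supports, and $32q\varepsilon\le q^{-3}/2$. By (4), $P_a^k\ge P^k/2$ entrywise. Row sums are unchanged, so $P_a$ is stochastic.

**Step 4: advantages.** Set $W=1/2+v/100$ on inner states, $W=1/2-\bar C$ on entries, and $W(s_0)=-\bar C+\gamma(1/2-\bar C)>0$. Direct substitution gives the following values in every instance.

| Decision | $\mathrm{Adv}_W$ |
|---|---|
| hold at $s_0$ | $(\gamma^k-\gamma)(1/2-\bar C)\le0$, with equality at $k=1$ |
| run at $s_0$, or hold at an entry | $-\bar C-(1-\gamma^k)W(s)<0$ |
| hold at an inner state | $(1-\gamma^k)/10-\bar C\le0$, with equality at $k=K$ |
| run at an inner state | at most $-\bar C+2/100\le-1/25$ |
| run at an entry $s$ | $\gamma^k(P_a^kv)(s)/100$ |

Call $((g,b),a,k_{b,j})$ with $a\ge1$ a *menu decision*, with index $(a,j)\in\mathcal I$. It is a *hit* if $\omega_{(g,b)}=(a,j)$. Every other run decision away from $s_0$ is a *probe*.

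The perturbation changes $P^kv$ by at most $Bq\cdot32q\varepsilon\le1/(8q)$. By (5), the table and $\gamma^k\ge1/4$, every probe has advantage at most $-1/(3200q)\le-q^{-2}$.

Let $\Delta=\varepsilon/200$. By (3) and (5)–(7), a menu decision has advantage $\gamma^k\Delta(\mathbf 1[\text{hit}]+\zeta)$ with $|\zeta|\le1/B$. Here $\gamma^k\ge1-q/K$, so this is within $0.01\Delta$ of $\Delta\,\mathbf 1[\text{hit}]$.

Draw the labels independently, each equal to $\emptyset$ with probability $1/2$ and otherwise uniform on $\mathcal I$. Consider the policy that holds for one step, makes a menu decision (a hit if possible), and then always holds with delay $K$. By (1), it shows that

$$\mathbb EV^*(s_0)\ge W(s_0)+0.48\Delta.$$

Fix a learner. Let $N$ and $X$ be its total numbers of hits and probes. An episode contains at most one menu decision, so by (1) its regret averaged over $\omega$ is at least

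$$\Delta\,(0.47T-\mathbb EN)+q^{-2}\,\mathbb EX.\tag{8}$$

If $\mathbb EX>T/q^9$, then (8) is at least $\Delta T$, because $N\le T$ and $q^{-11}\ge200\Delta$. Assume from now on that $\mathbb EX\le T/q^9$.

**Step 5: information.** Fix $s=(g,b)$ and all labels other than $\omega_s$. Let $\mathbb P_i$ be the law of the whole interaction when $\omega_s=i$. We compare $\mathbb P_\emptyset$ with $\mathbb P_i$ for $i=(a,\tau)$.

Use $\mathrm{KL}(\mu\|\mu')\le\sum(\mu-\mu')^2/\mu'$ together with (3), (4), (6) and (7). The divergence contributed by one decision is at most:

- $q(\varepsilon/q)^2\cdot8q=8\varepsilon^2$, for the menu decision with index $i$ at $s$;
- $q(\varepsilon B^{-2}/q)^2\cdot8Bq=8\varepsilon^2B^{-3}$, for the menu decision with index $i$ at another entry of copy $g$;
- $q(32q\varepsilon)^2\cdot2q^3\le q^7\varepsilon^2$, for a probe with action $a$ in copy $g$;
- zero, for every other decision.

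An episode reaches any given entry with probability at most $1/J$. Let $X_g$ count the probes in copy $g$. The chain rule for relative entropy gives

$$\sum_{i\in\mathcal I}\mathrm{KL}(\mathbb P_\emptyset\|\mathbb P_i)\le\frac{9\varepsilon^2T}{J}+nq^7\varepsilon^2\,\mathbb E_\emptyset X_g.$$

Let $\overline{\mathrm{KL}}$ be the average of these divergences over $i$, $s$ and the other labels. Since $\omega_s=\emptyset$ has probability $1/2$, we have $\mathbb E[X_g\mid\omega_s=\emptyset]\le2\,\mathbb EX_g$. Each copy has $B$ entries, so

$$\overline{\mathrm{KL}}\le\frac{\varepsilon^2}{|\mathcal I|J}\big(9T+2nBq^7\,\mathbb EX\big)\le\frac{11}{64}.$$

Let $p_t(i)/J$ be the conditional probability, given the earlier episodes, that episode $t$ contains the menu decision with index $i$ at $s$. Then $\sum_ip_t(i)\le1$. The transitions that precede a menu decision within an episode do not depend on $\omega$, so $p_t(i)$ is the same function of the history in every instance. By Pinsker's inequality,

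$$\mathbb E_i\,p_t(i)\le\mathbb E_\emptyset\,p_t(i)+\sqrt{\mathrm{KL}(\mathbb P_\emptyset\|\mathbb P_i)/2}.$$

Sum over $t$ and $s$, average over the labels, and apply Jensen's inequality. This yields

$$\mathbb EN\le\frac T2\left(\frac1{|\mathcal I|}+\sqrt{\overline{\mathrm{KL}}/2}\right)\le0.2T.$$

In both cases, (8) is at least

$$\frac{\Delta T}4=\frac{\sqrt{|\mathcal I|JT}}{6400}\ge\frac{\sqrt{nSAT}}{25600}.$$

Finally, $n>\kappa^{1/(24\alpha)}/2$. The theorem follows with $c=1/(48\alpha)$ and $\kappa_0$ large. All instances have the same reward function. ∎

### A.3 Proof of Lemma 2

Let $w=\lceil\sqrt K\rceil$, and cut $[K]$ into at most $w$ windows of at most $w$ consecutive delays. Group the decisions in $Y$ by state, action and window. There are at most $SAw$ groups.

Order each group by delay, and let $i(x)$ be the rank of $x$ in its group. Put $H_{xy}=1/i(x)$ if $y$ is in the group of $x$ and $k_y\le k_x$, and put $H_{xy}=0$ otherwise. The matrix $H$ takes running averages within groups. Hardy's inequality says that taking running averages has operator norm at most 2 on $\ell_2$, so $\|H\|_{\rm op}\le2$. Also,

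$$\|H\|_F^2=\sum_x1/i(x)\le SAw(1+\log w).$$

For $x=(s,a,k_x)$, define the linear functionals

$$\mathcal A_x=\sum_yH_{xy}\,\mathcal L_{y,k_x-k_y},\qquad\mathcal B_x=\mathcal L_{x,0}-\mathcal A_x.$$

The term $e_{a,k_x}(s)$ cancels in $\mathcal B_x$, leaving

$$\mathcal B_x(e)=\sum_yH_{xy}\,\gamma^{k_y}\langle\hat\mu_y,e_{a,k_x-k_y}\rangle.$$

Only the variables $e_{a,t}$ with $t<w$ appear. As $e$ varies, the vector $(\mathcal B_x(e))_{x\in Y}$ therefore stays in a subspace of dimension at most $SAw$. Let $\Phi$ be the orthogonal projection onto that subspace, so that $\|\Phi\|_F^2\le SAw$. Then

$$e_{a,k_x}(s)=\mathcal A_x(e)+\sum_{x'}\Phi_{xx'}\,\mathcal B_{x'}(e).$$

Expanding the right side in the functionals $\mathcal L_{y,t}$ gives a rule $f_x$ with

$$\|f_x(y,\cdot)\|_1\le\big(H+|\Phi|(\mathrm{Id}+H)\big)_{xy},$$

where $|\Phi|$ is the entrywise absolute value. The Frobenius norm of this matrix is at most $\|H\|_F+3\|\Phi\|_F$, which proves the lemma. ∎

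### A.4 Proof of Lemma 3

For a distribution $\nu$ on $\Pi$, write $d_\nu=\sum_\pi\nu(\pi)\hat d^\pi$. Let $\bar\nu$ be the equal mixture of $\nu$ and the uniform distribution, and define

$$\Psi(\nu,\nu')=\sum_{x\in Y}d_{\nu'}(x)\,\sigma_x(d_{\bar\nu}).$$

This function is linear in $\nu'$. It is continuous in $\nu$, since changing each weight by a factor of at most $\theta$ changes $\sigma_x^2$ by a factor of at most $\theta$.

We use Fan's (1972) minimax inequality. If a function $\Psi$ on the square of a compact convex set is continuous in its first argument and concave in its second, then some $\nu$ satisfies $\sup_{\nu'}\Psi(\nu,\nu')\le\sup_{\nu'}\Psi(\nu',\nu')$. It thus suffices to bound the diagonal and return $\bar\nu$.

Let $p=d_\nu$ and $d=d_{\bar\nu}\ge p/2$. If $p(x)\le m/(SAK)^2$, the trivial rule gives $p(x)\sigma_x(d)\le\sqrt{2p(x)}$. These decisions contribute at most $\sqrt{2m}$ in total.

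Split the other decisions into $O(\log(2SAK))$ classes, within each of which $p$ varies by a factor of at most 2. Lemma 2, applied to one class $Y'$, gives

$$\sum_{x\in Y'}p(x)\,\sigma_x(d)^2\le4\sum_{x,y\in Y'}\|f_x(y,\cdot)\|_1^2\lesssim SA\sqrt K\log(2K).$$

Sum over the classes and apply Cauchy–Schwarz with $\|p\|_1\le2m$. This gives $\Psi(\nu,\nu)\le\Gamma$ for a suitable $c_1$. ∎

### A.5 Proof of Theorem 2

In this proof, $O(\cdot)$ and $\Omega(\cdot)$ hide constants that depend only on $(S,A,K,\gamma)$, and $\tilde O(\cdot)$ also hides powers of $\log T$. All estimates are uniform over the unknown MDP, and we take $T$ large.

"With high probability" means with probability at least $1-T^{-2}$. We use $\tilde O(1)$ such events and assume that they all hold. Their failure adds $o(1)$ to the regret, because every strategy has value gap $O(1)$. We view the outcomes of each decision as an i.i.d. sequence drawn in advance, and use a union bound over sample sizes when these are random.

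Always using delay $K$ earns at least $-\bar C/(1-\gamma^K)\ge-1$. Hence $V^*$ takes values in $[-1,1]$. Moreover,

$$V^\pi(s_0)\le1-\bar C\|d^\pi\|_1,\qquad\|d^\pi\|_1\le\frac1{1-\gamma}.$$

So every policy with value gap at most 1 has $\|d^\pi\|_1\le m$.

**The pilot.** Let $\Pi_0$ be the set of deterministic stationary policies, which contains an optimal policy. The pilot has three parts.

1. For each $\pi,\pi'\in\Pi_0$ and each state $s$, run $n_0$ episodes that follow $\pi$ until the first decision at $s$, and follow $\pi'$ from that decision on. Estimate $V^{\pi'}(s)$ by the average earnings from the switch onward, pooled over $\pi$. Let $W(s)$ be the largest estimate, clipped to $[-1,1]$.
2. Repeat this with the switch being to a decision $(s,a,k)$. Let $\hat h_{a,k}(s)$ be the average of $r+\gamma^kW(s')$ at the switch.
3. Let $\Pi$ consist of the policies whose estimated value at $s_0$ is within $T^{-1/7}$ of the largest.

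The pilot uses $O(T^{1/3})$ episodes. Earnings have exponential tails, so with high probability the errors at $s_0$ are $\tilde O(T^{-1/6})$. Thus $\Pi$ contains an optimal policy, and all its members have gap at most $2T^{-1/7}$.

Let $\varrho(s)$ be the largest probability, over $\Pi_0$, that an episode contains a decision at $s$. Let $\varphi$ be $W-V^*$ or any of the errors $e_{a,t}$. If $\varrho(s)\ge T^{-1/6}$, then with high probability each average at $s$ has at least $T^{1/6}/2$ terms and $|\varphi(s)|=\tilde O(T^{-1/12})$. At other states we use $|\varphi|\le2$. In both cases, $\varrho(s)\varphi(s)^2=\tilde O(T^{-1/6})$.

For $\pi\in\Pi_0$ and $x=(s,a,k)$, counting visits gives

$$d^\pi(x)\le\frac{\varrho(s)}{1-\gamma},\qquad d^\pi(x)\,\gamma^k\mu_x(s')\le\frac{\varrho(s')}{1-\gamma}.$$

Therefore

$$d^\pi(x)\big(\varphi(s)^2+\langle\mu_x,\varphi^2\rangle\big)=\tilde O(T^{-1/6}).\tag{9}$$

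Next,

$$\mathrm{Adv}_W(x)=\mathrm{Adv}_{V^*}(x)+\gamma^k\langle\mu_x,W-V^*\rangle-(W-V^*)(s).$$

The first term lies in $[-3,0]$, and by (1) its $d^\pi$-weighted sum is minus the gap of $\pi$. Together with (9), this gives

$$d^\pi(x)\,\mathrm{Adv}_W(x)^2=\tilde O(T^{-1/7})\qquad(\pi\in\Pi).\tag{10}$$

This remains true as $\Pi$ shrinks.

**Step 1 of a phase.** Fix a phase with parameter $n\ge T^{1/3}$, and write $h(x)=h_{a,k}(s)$. Under $\pi$, the number of uses of $x$ in an episode exceeds $j\ge0$ with probability at most $d^\pi(x)\gamma^j$. Bernstein's inequality gives, with high probability,

$$|\hat d^\pi(x)-d^\pi(x)|=\tilde O\big(\sqrt{d^\pi(x)/n}+1/n\big).\tag{11}$$

In particular $\|\hat d^\pi\|_1\le2m$, so Lemma 3 applies.

Each decision $x$ receives at least $n\hat d^\pi(x)/|\Pi|$ samples. For $x\notin Y$, Hoeffding's inequality therefore gives, with high probability,

$$\hat d^\pi(x)\,|\tilde h(x)-h(x)|=\tilde O\big(T^{-1/24}n^{-1/2}\big).\tag{12}$$

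For $y=(s,a,k)\in Y$, put

$$\bar d(y)=\max_{\pi\in\Pi}d^\pi(y),\qquad\delta_y=\max_t|\langle\hat\mu_y-\mu_y,e_{a,t}\rangle|.$$

By (11), we have $\bar d(y)\ge T^{-1/12}/2$ and $d(y)\le2\bar d(y)$, and $y$ receives $\Omega(n\bar d(y))$ samples. By (9), $\langle\mu_y,e_{a,t}^2\rangle=\tilde O(T^{-1/12})$. The errors $e_{a,t}$ were fixed by the pilot, so Bernstein's inequality gives, with high probability,

$$n\,d(y)\,\delta_y^2=\tilde O\left(T^{-1/12}+\frac1{n\bar d(y)}\right)=\tilde O(T^{-1/12}).\tag{13}$$

**Step 2 of a phase.** Each $y\in Y$ has $d(y)=\Omega(T^{-1/12})$. With high probability, its frequency per episode in this step is within $\tilde O(n^{-1/2})$ of $d(y)$. The required $\lceil nd(y)\rceil$ samples are therefore available.

Write $\sigma_x=\sigma_x(d)$. The mean of $Z_y(t)$ is within $\delta_y$ of $\mathcal L_{y,t}(e)$. By Cauchy–Schwarz and (13), the bias of $\tilde h(x)$ for $x\in Y$ is at most

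$$\sum_y\|f_x(y,\cdot)\|_1\,\delta_y\le\sigma_x\Big(\sum_yd(y)\,\delta_y^2\Big)^{1/2}\le\frac{\sigma_x}{2\sqrt n}.$$

Given the data before this step, the random part of $\tilde h(x)$ is a sum of independent terms, one per sample. A sample of $y$ contributes at most $2\|f_x(y,\cdot)\|_1/\lceil nd(y)\rceil$ in modulus. The squares of these bounds sum to at most $4\sigma_x^2/n$.

Let $u_n$ be the maximum over $x\in Y$ of the deviation of $\tilde h(x)$ from its conditional mean, in units of $\sigma_x/\sqrt n$. Hoeffding's inequality and a union bound give

$$\Pr(u_n>z)\le2SAK\exp(-z^2/8).\tag{14}$$

**Value estimates.** By (1),

$$\hat V^\pi-V^\pi(s_0)=\sum_x\hat d^\pi(x)\big(\tilde h(x)-h(x)\big)+\sum_x\big(\hat d^\pi(x)-d^\pi(x)\big)\mathrm{Adv}_W(x).$$

In the first sum, the terms with $x\in Y$ total at most $(u_n+1/2)\Gamma/\sqrt n$ in modulus, by Lemma 3. The other terms total $o(n^{-1/2})$, by (12). The second sum is $o(n^{-1/2})$ by (10) and (11). Since $\Gamma\ge1$,

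$$\max_{\pi\in\Pi}|\hat V^\pi-V^\pi(s_0)|\le(u_n+1)\,\Gamma/\sqrt n.\tag{15}$$

**Summing the regret.** By (15), the best policy in $\Pi$ survives the phase if $u_n\le z_n$. Otherwise the best value in $\Pi$ falls by at most $2(u_n+1)\Gamma/\sqrt n$, because the empirical maximizer always survives. In either case, every survivor is within $2(u_n+z_n+2)\Gamma/\sqrt n$ of the best value at the start of the phase.

The next phase lasts at most $8n$ episodes. Summing over the phase parameters $n\le T$, we obtain

$$\mathrm{Reg}_T\le O(T^{1/3})+\sum_n\left(16\,\Gamma\sqrt n\,(\mathbb Eu_n+z_n+2)+\frac{2T\Gamma}{\sqrt n}\,\mathbb E\big[(u_n+1)\mathbf 1[u_n>z_n]\big]\right).$$

Integrating (14) gives $\mathbb Eu_n\lesssim z_n$ and $\mathbb E[(u_n+1)\mathbf 1[u_n>z_n]]\lesssim n/T$. Since $n$ doubles from phase to phase, the sum is at most an absolute constant times

$$\Gamma\sum_n\sqrt{n\log(2SAKT/n)}\lesssim\Gamma\sqrt{T\log(2SAK)}.$$

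For $T\ge T_0(S,A,K,\gamma)$, this also dominates the $O(T^{1/3})$ term. Substituting the value of $\Gamma$ proves the theorem. ∎
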